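# The Schur complements of $SDD_1$ matrices over arbitrary index sets and an associated linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Liu and Zeng proved that the Schur complement $A/\alpha$ of an $SDD_1$ matrix is $SDD_1$, with no loss of dominant degree, when $\alpha$ lies in or contains the set $N_2$ of strictly dominant rows. We bound the dominant degree of $A/\alpha$ for every complex square matrix and every nonsingular pivot block. The bound involves one constant, which equals $1$ in their cases and is optimal among constants depending only on the pivot rows. For $SDD_1$ matrices, a version expressed in the entries of $A$ refines their estimate. We also find all positions of $\alpha$ relative to $N_2$ that force $A/\alpha$ to stay in the class: $\alpha\subseteq N_2$, or $|N_2\setminus\alpha|\le1$, or at most two indices lie outside $\alpha$. The same classification holds for $SDD_k$ matrices. Finally, deciding whether all Schur complements of a rational $SDD_1$ matrix are $SDD_1$ is coNP-complete, although only subsets of the support of the solution of one linear complementarity problem need to be tested.

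**Keywords:** $SDD_1$ matrix, $SDD_k$ matrix, Schur complement, linear complementarity problem

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $x$ with
$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0 .$$
Principal pivoting methods solve it by eliminating a set of variables [4]. This set depends on $q$, so it is useful to know which properties of a matrix survive the elimination of an arbitrary set.

Let $N=\{1,\dots,n\}$, $\emptyset\ne\alpha\subsetneq N$ and $\bar\alpha=N\setminus\alpha$. For $A=(a_{ij})\in\mathbb C^{n\times n}$, let $A(\alpha,\beta)$ be the submatrix with rows in $\alpha$ and columns in $\beta$, and let $A(\alpha)=A(\alpha,\alpha)$. If $A(\alpha)$ is nonsingular, the elimination leaves the Schur complement
$$A/\alpha=A(\bar\alpha)-A(\bar\alpha,\alpha)A(\alpha)^{-1}A(\alpha,\bar\alpha)=(a'_{jl})_{j,l\in\bar\alpha}.$$
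Its rows and columns keep their original labels throughout this paper.

Strictly diagonally dominant (SDD) matrices are closed under Schur complements [2], and their dominant degrees do not decrease [9]. Peña [10] introduced the larger class of $SDD_1$ matrices, defined by $|a_{ii}|>P_i(A)$ for weighted row sums $P_i(A)$ recalled in Section 2, and showed that it is not closed. Wang and Wang [11] extended it to the classes $SDD_k$. Kolotilina [8] showed that the comparison matrix of an $SDD_k$ matrix has an SDD Schur complement with respect to a set of strictly dominant rows.

The closest earlier work is that of Hu, Liu and Zeng [6], who asked when $A/\alpha$ inherits the $SDD_1$ property. Let $N_2$ be the set of strictly dominant rows. Their Theorems 3.1–3.3 show that, for an $SDD_1$ matrix,
$$|a'_{jj}|-P_j(A/\alpha)\ge|a_{jj}|-P_j(A)\quad(j\in\bar\alpha)\qquad\text{if }\alpha\subseteq N_2\text{ or }N_2\subseteq\alpha. \tag{1}$$
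This leaves open every $\alpha$ that is incomparable with $N_2$. We treat all index sets, with the following results.

- For every complex matrix $A$ with $A(\alpha)$ nonsingular and every $j\in\bar\alpha$,
$$|a'_{jj}|-P_j(A/\alpha)\ge|a_{jj}|-\lambda_\alpha P_j(A),\qquad \lambda_\alpha=\max\{1,\|A(\alpha)^{-1}A(\alpha,\bar\alpha)\|_\infty\}.$$
Under the hypotheses of (1), $\lambda_\alpha=1$. For $SDD_1$ matrices we also give a bound that requires no inversion and refines [6, Theorem 3.1].

- The constant $\lambda_\alpha$ is optimal. If the pivot rows of an $SDD_k$ matrix are kept, possibly padded with zeros, and the other rows vary within the class, then inheritance is guaranteed if and only if $\lambda_\alpha=1$.

- If only $\alpha$ and $N_2$ are prescribed, inheritance of the $SDD_k$ property is guaranteed if and only if
$$\alpha\subseteq N_2\quad\text{or}\quad|N_2\setminus\alpha|\le1\quad\text{or}\quad|\bar\alpha|\le2 .$$
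With no restriction on $\alpha$ or the order, the Schur complements of $SDD_1$ matrices are exactly the $H$-matrices.

- For fixed $k$, deciding whether all Schur complements of a rational $SDD_k$ matrix are $SDD_k$ is coNP-complete. One linear complementarity problem restricts the sets that must be tested and gives a polynomial-time sufficient condition.

Section 2 collects definitions and known facts. Section 3 proves the estimates for $A/\alpha$. Section 4 contains the classification and optimality theorems. Section 5 considers all Schur complements of a matrix at once.

## 2 Preliminaries

Inequalities and moduli of vectors and matrices are entrywise. We write $e$ for an all-ones vector and $y_S$ for the part of $y$ indexed by $S$. For $y\ge0$ put
$$R_i(A;y)=\sum_{j\ne i}|a_{ij}|y_j,\qquad R_i(A)=R_i(A;e),$$
$$N_1=\{i:|a_{ii}|\le R_i(A)\},\qquad N_2=\{i:|a_{ii}|>R_i(A)\}.$$
Define weights by $w^{(0)}=e$ and
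$$w^{(s+1)}_i=\begin{cases}1,&i\in N_1,\\ R_i(A;w^{(s)})/|a_{ii}|,&i\in N_2.\end{cases}$$
Set $P^{(k)}_i(A)=R_i(A;w^{(k)})$, and abbreviate $w=w^{(1)}$ and $P_i(A)=P_i^{(1)}(A)$. The number
$$\delta_i(A)=|a_{ii}|-P_i(A)$$
is the $D_1$-diagonally dominant degree of [6]. Considering $i\in N_1$ and $i\in N_2$ separately, one sees that $|a_{ii}|w_i\le R_i(A)$ and that, for real $\xi$ and $c$,
$$\xi\le c\ \text{ and }\ |a_{ii}|\xi\le cR_i(A)\quad\Longrightarrow\quad\xi\le cw_i. \tag{2}$$

**Definition 2.1** [10, 11]. Let $k\ge1$. A square matrix $A$ is an $SDD_k$ matrix if $|a_{ii}|>P_i^{(k)}(A)$ for every $i$.

Matrices of order one are allowed. Rows in $N_2$ satisfy the condition automatically.

**Definition 2.2** [1]. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an $H$-matrix if $\langle A\rangle x>0$ for some $x>0$, and an $M$-matrix if in addition $A=\langle A\rangle$.

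**Lemma 2.1** [1, 12]. An $H$-matrix $A$ is nonsingular, has nonzero diagonal entries and satisfies $\langle A\rangle^{-1}\ge0$. Its principal submatrices and Schur complements are $H$-matrices.

**Lemma 2.2** (Quotient formula [12]). If $\emptyset\ne\gamma\subsetneq\alpha$ and $A(\gamma)$, $A(\alpha)$ are nonsingular, then $A/\alpha=(A/\gamma)/(\alpha\setminus\gamma)$.

**Lemma 2.3** [3, 4]. If $M$ is an $M$-matrix, then LCP$(M,q)$ has exactly one solution for each $q$. For rational data it can be computed in polynomial time.

The next facts are also known (see [8, 11]), and we include the short proof.

**Lemma 2.4.** For every $A$ we have $e=w^{(0)}\ge w^{(1)}\ge\cdots$, so $SDD_k$ implies $SDD_{k+1}$. If $A$ is $SDD_k$, then $\langle A\rangle w^{(k)}\ge0$ and $A$ is an $H$-matrix.

*Proof.* Monotonicity follows by induction from $w^{(1)}\le e$. Let $A$ be $SDD_k$. The $i$th entry of $\langle A\rangle w^{(k)}$ is $|a_{ii}|-P_i^{(k)}(A)>0$ for $i\in N_1$, and $|a_{ii}|(w_i^{(k)}-w_i^{(k+1)})\ge0$ for $i\in N_2$. Since $\langle A\rangle e$ is positive on $N_2$, we get $\langle A\rangle(w^{(k)}+\varepsilon e)>0$ for small $\varepsilon>0$. ∎

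## 3 Lifting method for the Schur complement

In this section $\emptyset\ne\alpha\subsetneq N$ and $A(\alpha)$ is nonsingular. The weights of $A/\alpha$ are denoted by $w'^{(s)}$, with $w'=w'^{(1)}$. Put
$$X=(x_{il})_{i\in\alpha,\,l\in\bar\alpha}=-A(\alpha)^{-1}A(\alpha,\bar\alpha).$$
For a vector $y\ge0$ indexed by $\bar\alpha$, define its *lift* $\hat y\in\mathbb R^n$ by
$$\hat y_\alpha=|X|y,\qquad\hat y_{\bar\alpha}=y .$$
Lifting preserves inequalities, and
$$\lambda_\alpha=\lambda_\alpha(A):=\max\{1,\|X\|_\infty\}=\|\hat e\|_\infty .$$

**Lemma 3.1.** Let $y\ge0$ be indexed by $\bar\alpha$.

(i) For $i\in\alpha$, we have $|a_{ii}|\hat y_i\le R_i(A;\hat y)$.

(ii) For $j\in\bar\alpha$, we have $|a'_{jj}|y_j-R_j(A/\alpha;y)\ge|a_{jj}|y_j-R_j(A;\hat y)$.

(iii) If $A(\alpha)$ is an $H$-matrix and $z\in\mathbb R^n$ satisfies $(\langle A\rangle z)_\alpha\ge0$ and $y\le z_{\bar\alpha}$, then $\hat y\le z$.

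(iv) If $A(\alpha)$ is an $H$-matrix and $|a_{ii}|\ge R_i(A)$ for all $i\in\alpha$, then $\lambda_\alpha=1$.

*Proof.* (i) The equation $A(\alpha)X=-A(\alpha,\bar\alpha)$ reads
$$a_{ii}x_{il}=-a_{il}-\sum_{m\in\alpha\setminus\{i\}}a_{im}x_{ml}.$$
Take moduli, multiply by $y_l$ and sum over $l\in\bar\alpha$.

(ii) Since $a'_{jl}=a_{jl}+\sum_{i\in\alpha}a_{ji}x_{il}$, the numbers $|a'_{jl}|$ and $|a_{jl}|$ differ by at most $\sum_{i\in\alpha}|a_{ji}||x_{il}|$. Hence the left side is at least
$$|a_{jj}|y_j-\sum_{l\in\bar\alpha\setminus\{j\}}|a_{jl}|y_l-\sum_{i\in\alpha}|a_{ji}|\sum_{l\in\bar\alpha}|x_{il}|y_l ,$$
which is the right side.

(iii) By (i), $(\langle A\rangle(z-\hat y))_\alpha\ge0$. Therefore
$$\langle A(\alpha)\rangle(z-\hat y)_\alpha\ge|A(\alpha,\bar\alpha)|(z_{\bar\alpha}-y)\ge0 .$$
Now multiply by $\langle A(\alpha)\rangle^{-1}\ge0$.

(iv) Apply (iii) with $y=e$ and $z=e$. ∎

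**Remark 1.** Part (iii) is the comparison principle that Hu, Liu and Zeng call prior construction [6, Lemma 3.1], and part (iv) is classical. Parts (i) and (ii) need no dominance assumption. The proofs below exploit the fact that $R_j(A/\alpha;y)$ does not involve $y_j$, so this entry can be chosen separately for each row.

**Lemma 3.2.** Let $A$ be an $H$-matrix, $z\ge0$ and $j\in\bar\alpha$. Suppose that the lift of $z_{\bar\alpha}$ is at most $z$ and that $R_j(A;z)\le|a_{jj}|z_j$. Then
$$\frac{R_j(A/\alpha;z_{\bar\alpha})}{|a'_{jj}|}\le\frac{R_j(A;z)}{|a_{jj}|}.$$
If $\langle A\rangle z\ge0$, both assumptions hold for every $j\in\bar\alpha$.

*Proof.* Let $\theta=R_j(A;z)/|a_{jj}|\le z_j$, and obtain $y$ from $z_{\bar\alpha}$ by replacing its $j$th entry with $\theta$. Then $\hat y\le z$, and Lemma 3.1(ii) gives
$$|a'_{jj}|\theta-R_j(A/\alpha;z_{\bar\alpha})\ge|a_{jj}|\theta-R_j(A;z)=0 .$$
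The last assertion follows from Lemma 3.1(iii). ∎

We can now remove both hypotheses of (1), the one on $A$ and the one on $\alpha$.

**Theorem 3.1.** Let $A\in\mathbb C^{n\times n}$ and $\emptyset\ne\alpha\subsetneq N$, with $A(\alpha)$ nonsingular. Then, for every $j\in\bar\alpha$,
$$\delta_j(A/\alpha)\ge|a_{jj}|-\lambda_\alpha P_j(A). \tag{3}$$
In particular, if $\lambda_\alpha=1$, then $\delta_j(A/\alpha)\ge\delta_j(A)$ for all $j\in\bar\alpha$.

*Proof.* Write $\lambda=\lambda_\alpha$, so that $\hat e\le\lambda e$. For $i\in\alpha$, Lemma 3.1(i) gives $|a_{ii}|\hat e_i\le\lambda R_i(A)$. By (2),
$$\hat e_i\le\lambda w_i\qquad(i\in\alpha). \tag{4}$$

Next fix $l\in\bar\alpha$, and obtain $y$ from $e$ by replacing its $l$th entry with $w'_l$. Then $\hat y\le\hat e$, so Lemma 3.1(ii) yields
$$0\ge|a'_{ll}|w'_l-R_l(A/\alpha)\ge|a_{ll}|w'_l-R_l(A;\hat e).$$
Thus
$$|a_{ll}|w'_l\le R_l(A;\hat e)\qquad(l\in\bar\alpha). \tag{5}$$
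The right side is at most $\lambda R_l(A)$, and $w'_l\le1\le\lambda$. By (2),
$$w'_l\le\lambda w_l\qquad(l\in\bar\alpha). \tag{6}$$

Finally fix $j\in\bar\alpha$, and now obtain $y$ from $w'$ by replacing its $j$th entry with $1$. Lemma 3.1(ii) gives
$$\delta_j(A/\alpha)\ge|a_{jj}|-\sum_{l\in\bar\alpha\setminus\{j\}}|a_{jl}|w'_l-\sum_{i\in\alpha}|a_{ji}|\hat y_i . \tag{7}$$
Since $\hat y\le\hat e$, inserting (4) and (6) proves (3). ∎

For $SDD_1$ matrices the inverse of $A(\alpha)$ can be avoided. For $S\subseteq N$ write
$$R_i^S(A)=\sum_{m\in S\setminus\{i\}}|a_{im}|,\qquad P_i^S(A)=\sum_{m\in S\setminus\{i\}}|a_{im}|w_m .$$

**Theorem 3.2.** Let $A$ be an $SDD_1$ matrix and $\emptyset\ne\alpha\subsetneq N$. Put
$$\mu_\alpha=\max\Big\{1,\ \max_{i\in\alpha\cap N_1}\frac{R_i^{\bar\alpha}(A)}{|a_{ii}|-P_i^\alpha(A)}\Big\},$$
with $\mu_\alpha=1$ if $\alpha\cap N_1=\emptyset$. Define $u\in\mathbb R^n$, first on $\alpha$ and then on $\bar\alpha$, by
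$$u_i=\frac{R_i^{\bar\alpha}(A)+\mu_\alpha P_i^\alpha(A)}{|a_{ii}|}\quad(i\in\alpha),\qquad u_l=\min\Big\{1,\frac{R_l^{\bar\alpha}(A)+\sum_{i\in\alpha}|a_{li}|u_i}{|a_{ll}|}\Big\}\quad(l\in\bar\alpha).$$
Then $\lambda_\alpha\le\mu_\alpha$ and $u\le\mu_\alpha w$. Moreover, for every $j\in\bar\alpha$,
$$\begin{aligned}\delta_j(A/\alpha)&\ge|a_{jj}|-\sum_{l\in\bar\alpha\setminus\{j\}}|a_{jl}|u_l-\sum_{i\in\alpha}\frac{|a_{ji}|}{|a_{ii}|}\Big(|a_{ij}|+\sum_{m\ne i,j}|a_{im}|u_m\Big)\\&\ge|a_{jj}|-\mu_\alpha P_j(A).\end{aligned} \tag{8}$$

*Proof.* The denominators in $\mu=\mu_\alpha$ are at least $\delta_i(A)>0$. Define $z$ by $z_\alpha=\mu w_\alpha$ and $z_{\bar\alpha}=e$. For $i\in\alpha$ we have
$$R_i(A;z)=|a_{ii}|u_i\le|a_{ii}|\mu w_i . \tag{9}$$
For $i\in N_1$ the inequality follows from the choice of $\mu$, and for $i\in N_2$ it follows from $z\le\mu e$.

Thus $(\langle A\rangle z)_\alpha\ge0$, and Lemma 3.1(iii) gives $\hat e\le z$. In particular $\lambda_\alpha\le\mu$. Lemma 3.1(i) and (9) now give $\hat e_\alpha\le u_\alpha$, and then (5) gives $w'\le u_{\bar\alpha}$. Since $u_\alpha\le\mu e$, we have $|a_{ll}|u_l\le\mu R_l(A)$ for $l\in\bar\alpha$, so $u_l\le\mu w_l$ by (2). Hence $u\le\mu w$, and also $u\le z$.

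Let $y$ be the vector used in (7). Then $\hat y_j=1=z_j$, and $\hat y_m\le u_m$ for $m\ne j$. By Lemma 3.1(i) and (9), for $i\in\alpha$,
$$|a_{ii}|\hat y_i\le|a_{ij}|+\sum_{m\ne i,j}|a_{im}|u_m\le R_i(A;z)\le|a_{ii}|\mu w_i .$$
Substituting this and $w'_l\le u_l\le\mu w_l$ in (7) proves (8). ∎

**Remark 2.** We have $\mu_\alpha=1$ exactly when
$$|a_{ii}|\ge R_i^{\bar\alpha}(A)+P_i^\alpha(A)\qquad\text{for all }i\in\alpha\cap N_1 . \tag{10}$$
So (10) suffices for the inequality in (1), and it contains both cases of [6].

- If $\alpha\subsetneq N_2$, condition (10) is vacuous. Replacing $u$ by the larger vector $w$ in the first line of (8) gives the bound of [6, Theorem 3.1]. Hence (8) is never weaker than that bound.
- If $N_2\subseteq\alpha$, the right side of (10) is $P_i(A)$, so (10) holds and $u_i=P_i(A)/|a_{ii}|$ on $\alpha$. Lemma 3.1(ii) with $y=e$, together with $\hat e_\alpha\le u_\alpha$, then recovers [6, Theorems 3.2 and 3.3].

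**Example 1.** The $SDD_1$ matrix of [6, Example 2] is
$$A=\begin{pmatrix}10&0&1&0&2&3\\1&16&1&2&0&0\\2&0&20&0&2&1\\1&7&3&12&3&1\\2&3&10&1&7&0\\6&3&16&7&5&22\end{pmatrix},$$
with $N_2=\{1,2,3\}$ and $w=(0.6,0.25,0.25,1,1,1)^T$. For $\alpha=\{1,2\}$ we get $u\approx(0.6,0.225,0.21,0.7646,1,1)^T$ and the following values, rounded to two decimals.

| $j$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Bound of [6, Theorem 3.1] | 15.80 | 5.48 | 1.92 | 2.32 |
| First bound in (8) | 15.80 | 5.62 | 2.65 | 4.72 |
| $\delta_j(A/\alpha)$ | 17.80 | 7.15 | 4.77 | 11.17 |

The set $\alpha=\{2,4\}$ is not covered by (1). For it, (10) reads $12\ge8+7/4$. Hence $A/\alpha$ is $SDD_1$ and no dominant degree decreases.

The next theorem treats all the classes $SDD_k$, and adds a case in which $\lambda_\alpha$ may exceed $1$.

**Theorem 3.3.** Let $A$ be an $SDD_k$ matrix and $\emptyset\ne\alpha\subsetneq N$. Suppose that (a) $\lambda_\alpha=1$, or (b) $|N_2\setminus\alpha|\le1$. Then
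$$\frac{P_j^{(k)}(A/\alpha)}{|a'_{jj}|}\le\frac{P_j^{(k)}(A)}{|a_{jj}|}<1\qquad(j\in\bar\alpha), \tag{11}$$
so $A/\alpha$ is $SDD_k$. In case (b), $P_j^{(k)}(A/\alpha)$ may be replaced by $P_j(A/\alpha)$, so $A/\alpha$ is even $SDD_1$.

*Proof.* By Lemmas 2.4 and 3.2,
$$\frac{R_j(A/\alpha;w^{(k)}_{\bar\alpha})}{|a'_{jj}|}\le\frac{P_j^{(k)}(A)}{|a_{jj}|}\qquad(j\in\bar\alpha). \tag{12}$$
It therefore suffices to prove $w'^{(k)}\le w^{(k)}_{\bar\alpha}$ in case (a), and $w'\le w^{(k)}_{\bar\alpha}$ in case (b). Such inequalities are automatic at indices of $N_1$, where the weights of $A$ equal $1$.

(a) Let $z^{(s)}$ be the lift of $w^{(s)}_{\bar\alpha}$. We claim that $z^{(s)}\le w^{(s)}$ for all $s\ge0$. Only entries in $\alpha$ need checking, and the case $s=0$ is the hypothesis $\lambda_\alpha=1$.

Assume the claim for $s$. Then $z^{(s+1)}\le z^{(s)}\le w^{(s)}\le e$, which settles the entries in $\alpha\cap N_1$. For $i\in\alpha\cap N_2$, Lemma 3.1(i) gives
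$$|a_{ii}|z_i^{(s+1)}\le R_i(A;z^{(s+1)})\le R_i(A;w^{(s)})=|a_{ii}|w_i^{(s+1)} .$$
This proves the claim.

For $j\in N_2\setminus\alpha$ we have $R_j(A;w^{(s)})=|a_{jj}|w_j^{(s+1)}\le|a_{jj}|w_j^{(s)}$. So Lemma 3.2 applies with $z=w^{(s)}$ and gives
$$R_j(A/\alpha;w^{(s)}_{\bar\alpha})\le|a'_{jj}|\,w_j^{(s+1)}. \tag{13}$$
Taking $s=0$ shows that row $j$ of $A/\alpha$ is strictly dominant. Hence $w'^{(s+1)}_j=R_j(A/\alpha;w'^{(s)})/|a'_{jj}|$, and (13) yields $w'^{(s)}\le w^{(s)}_{\bar\alpha}$ by induction on $s$.

(b) If $N_2\subseteq\alpha$, nothing remains to be checked. Let $N_2\setminus\alpha=\{p\}$. Then $w_l^{(k)}=1$ for $l\in\bar\alpha\setminus\{p\}$, and (12) with $j=p$ gives
$$\frac{R_p(A/\alpha)}{|a'_{pp}|}\le w_p^{(k+1)}\le w_p^{(k)}<1 .$$
Thus $w'_p\le w_p^{(k)}$. ∎

**Remark 3.** In case (b) the additive inequality in (1) can fail, which is why (11) compares ratios. For the $SDD_1$ matrix $\begin{pmatrix}1&-2\\-1&4\end{pmatrix}$ and $\alpha=\{1\}$, the degree of row $2$ falls from $3$ to $2$. Here $\lambda_\alpha=\mu_\alpha=2$, and (3) is an equality.

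## 4 The index sets that preserve the $SDD_k$ property

The conditions in (1) refer only to the position of $\alpha$ relative to $N_2$. We first determine all conditions of this kind.

**Theorem 4.1.** Let $k\ge1$, $\emptyset\ne S\subseteq N$ and $\emptyset\ne\alpha\subsetneq N$. The following are equivalent.

(i) $A/\alpha$ is $SDD_k$ for every $SDD_k$ matrix $A\in\mathbb C^{n\times n}$ with $N_2=S$.

(ii) $\alpha\subseteq S$, or $|S\setminus\alpha|\le1$, or $|\bar\alpha|\le2$.

If (ii) fails, there is an $SDD_1$ $M$-matrix $A$ with $N_2=S$ such that $A/\alpha$ is not $SDD_s$ for any $s\ge1$.

*Proof.* Assume (ii). If $\alpha\subseteq S$, use Lemma 3.1(iv) and Theorem 3.3(a). If $|S\setminus\alpha|\le1$, use Theorem 3.3(b). If $|\bar\alpha|\le2$, then $C=A/\alpha$ is an $H$-matrix of order one or two. Order one is trivial. For order two, relabel the indices as $1,2$. Then $|c_{12}c_{21}|<|c_{11}c_{22}|$, so
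$$P_1(C)\le|c_{12}|\,|c_{21}|/|c_{22}|<|c_{11}|,$$
and likewise for the second row. Thus $C$ is $SDD_1$, and hence $SDD_k$.

Now suppose that (ii) fails. Choose $i\in\alpha\setminus S$, distinct $p,t\in S\setminus\alpha$, and $j\in\bar\alpha\setminus\{p,t\}$. On the indices $(i,j,p,t)$, in this order, let $A$ equal
$$\begin{pmatrix}1&0&-2&-2\\0&1&-1&0\\-1&0&4&0\\0&0&0&1\end{pmatrix}\ \text{ if }j\notin S,\qquad\begin{pmatrix}1&0&-2&-2\\-1&2&0&0\\-1&0&4&0\\0&0&0&1\end{pmatrix}\ \text{ if }j\in S .$$
For every other index $m$ put $a_{mm}=1$, and put $a_{mt}=-1$ if $m\notin S$. All remaining entries are zero.

Then $N_2=S$, $w_p=1/4$ and $w_t=0$. For the rows outside $S$ we find $P_i(A)=1/2$, $P_j(A)=1/4$ if $j\notin S$, and $P_m(A)=0$ for the others. So $A$ is $SDD_1$. Since $A=\langle A\rangle$, it is an $M$-matrix.

Rows $j$ and $p$ of $A/\alpha$ vanish outside the columns $(j,p,t)$. In these columns row $p$ is $(0,2,-2)$, and row $j$ is $(1,-1,0)$ or $(2,-2,-2)$. Row $p$ is not strictly dominant, so $w'^{(s)}_p=1$ for all $s$. Therefore $P_j^{(s)}(A/\alpha)\ge|a'_{jp}|=|a'_{jj}|$, and (i) fails. ∎

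Next we determine what the pivot rows guarantee.

**Definition 4.1.** A square matrix $B$ of order at least $n$ is an *$\alpha$-extension* of $A$ if its rows indexed by $\alpha$ are those of $A$, padded with zeros.

Every $\alpha$-extension satisfies $\lambda_\alpha(B)=\lambda_\alpha(A)$.

**Theorem 4.2.** Let $A$ be an $SDD_k$ matrix, $\emptyset\ne\alpha\subsetneq N$ and $\lambda=\lambda_\alpha(A)$.

(i) There is an $SDD_k$ $\alpha$-extension $B$ of order $n+2$ such that, for $j=n+2$,
$$P_j(B)>0\qquad\text{and}\qquad\delta_j(B/\alpha)=|b_{jj}|-\lambda P_j(B).$$
Thus no constant smaller than $\lambda$ makes (3) valid for all $SDD_k$ $\alpha$-extensions of $A$.

(ii) $B/\alpha$ is $SDD_k$ for every $SDD_k$ $\alpha$-extension $B$ of $A$ if and only if $\lambda=1$.

*Proof.* Let $\lambda=1$. Then inheritance follows from Theorem 3.3(a), and (i) holds for $B=A\oplus\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$.

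Let $\lambda>1$, and choose $i\in\alpha$ with $\sum_l|x_{il}|=\lambda$. Put $p=n+1$ and $j=n+2$. Let $B$ have leading block $A$ and
$$b_{pi}=-1,\qquad b_{pp}=\lambda,\qquad b_{jp}=-1,\qquad b_{jj}=1,$$
with all other new entries zero. The first $n$ rows keep their weights, row $p$ is strictly dominant, and $P_j^{(k)}(B)\le P_j(B)=1/\lambda<1$. So $B$ is $SDD_k$.

In $B/\alpha$, row $p$ has diagonal entry $\lambda$, entries $-x_{il}$ in the columns $l\in N\setminus\alpha$, and $0$ in column $j$. It is therefore not strictly dominant. Row $j$ keeps its two nonzero entries, so $P_j^{(s)}(B/\alpha)=1$ for every $s$. Hence $B/\alpha$ is not $SDD_k$, and $\delta_j(B/\alpha)=0=1-\lambda P_j(B)$. ∎

With no condition on $\alpha$, only the $H$-matrix property is inherited.

**Theorem 4.3.** A matrix $C\in\mathbb C^{m\times m}$ is a Schur complement of an $SDD_1$ matrix if and only if it is an $H$-matrix. The $SDD_1$ matrix can be taken of order $2m$.

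*Proof.* Necessity follows from Lemmas 2.1 and 2.4. Conversely, choose $x>0$ with $\langle C\rangle x>0$, scaled so that $x<e$. Write $C=D-F$, where $D$ is the diagonal part of $C$, and let $W=\operatorname{diag}(x)$. Put
$$A=\begin{pmatrix}DW&-F\\-DW&D\end{pmatrix},\qquad\alpha=\{1,\dots,m\}.$$
Then $A/\alpha=D-F=C$. For $1\le i\le m$, row $m+i$ is strictly dominant with $w_{m+i}=x_i$. Therefore
$$P_i(A)=\sum_{l\ne i}|c_{il}|x_l<|c_{ii}|x_i=|a_{ii}|\qquad(1\le i\le m),$$
and $A$ is $SDD_1$. ∎

## 5 The linear complementarity problem associated with all Schur complements

We now ask whether all $2^n-2$ Schur complements of a given matrix stay in the class. Let $A$ be an $H$-matrix of order $n\ge2$, and let $x^*$ solve LCP$(\langle A\rangle,\langle A\rangle e)$. Put
$$h=e+x^*,\qquad K=\{i:x^*_i>0\},\qquad g_l=\min\Big\{1,\frac{R_l(A;h)}{|a_{ll}|}\Big\}\quad(l\in N).$$
Then
$$h\ge e,\qquad\langle A\rangle h\ge0,\qquad(\langle A\rangle h)_K=0 . \tag{14}$$
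Since $\langle A\rangle$ is nonsingular, $K\ne N$. The vector $h$ is the least superharmonic majorant of $e$, familiar from optimal stopping and least-element theory [4]. By Lemma 2.3, $h$, $K$ and $g$ can be computed in polynomial time for rational $A$.

**Theorem 5.1.** Let $A$ be an $H$-matrix, with $h$, $K$ and $g$ as above.

(i) $\lambda_\alpha\le\|h\|_\infty$ for every $\alpha$. If $A$ is an $M$-matrix, equality holds for some $\alpha$.

(ii) If $A$ is $SDD_k$, then all its Schur complements are $SDD_k$ if and only if $A/\gamma$ is $SDD_k$ for every nonempty $\gamma\subseteq K$.

(iii) If $R_j(A;g)<|a_{jj}|$ for all $j\in N$, then all Schur complements of $A$ are $SDD_1$.

*Proof.* (i) By (14) and Lemma 3.1(iii), the lift with respect to any index set satisfies
$$\hat e\le h . \tag{15}$$
This proves the inequality. If $K=\emptyset$, both sides equal $1$. If $A$ is an $M$-matrix and $K\ne\emptyset$, take $\alpha=K$. Then (14) gives $h_K=Xe$, so $\lambda_K\ge\|h\|_\infty$.

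(ii) Only sufficiency needs proof. Given $\alpha$, put $\gamma=\alpha\cap K$ and $\eta=\alpha\setminus K$. Let $C=A/\gamma$, and let $\hat e$ be the lift with respect to $\gamma$. If $\gamma=\emptyset$, take $C=A$ and $\hat e=e$. By assumption $C$ is $SDD_k$, so we may suppose $\eta\ne\emptyset$.

For $l\in\eta$ we have $h_l=1$. Lemma 3.1(ii), (15) and (14) give
$$|c_{ll}|-R_l(C)\ge|a_{ll}|-R_l(A;\hat e)\ge(\langle A\rangle h)_l\ge0 .$$
Thus $\lambda_\eta(C)=1$ by Lemma 3.1(iv). By Lemma 2.2 and Theorem 3.3(a), $A/\alpha=C/\eta$ is $SDD_k$.

(iii) Since $g\le h$, the hypothesis gives $R_j(A;g)/|a_{jj}|\le g_j$ for all $j$, that is, $\langle A\rangle g\ge0$. For any $\alpha$, (5) and (15) give $w'\le g_{\bar\alpha}$. By Lemma 3.2, for $j\in\bar\alpha$,
$$\frac{P_j(A/\alpha)}{|a'_{jj}|}\le\frac{R_j(A/\alpha;g_{\bar\alpha})}{|a'_{jj}|}\le\frac{R_j(A;g)}{|a_{jj}|}<1 . \qquad∎$$

**Example 2.** The $SDD_1$ matrix of [6, Example 6] is
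$$A=\begin{pmatrix}3&0&1&2&0&2\\1&2&0&1&0&0\\1&0&2&1&0&0\\0&1&0&3&0&0\\0&0&0&0&3&1\\0&0&0&1&0&3\end{pmatrix}.$$
Here $h=(\frac95,\frac75,\frac75,1,1,1)^T$ and $g=(1,1,1,\frac7{15},\frac13,\frac13)^T$. The sums $R_j(A;g)$ are
$$\tfrac{13}5,\quad\tfrac{22}{15},\quad\tfrac{22}{15},\quad1,\quad\tfrac13,\quad\tfrac7{15},$$
and each is smaller than the corresponding diagonal entry. Hence all $62$ Schur complements are $SDD_1$. The conditions in (1) cover $13$ of them.

The test in (ii) is exact but may involve exponentially many sets, while the test in (iii) is fast but only sufficient. Unless $\mathrm P=\mathrm{NP}$, no test is both exact and polynomial.

**Theorem 5.2.** Fix $k\ge1$. Deciding whether all Schur complements of a rational $SDD_k$ matrix are $SDD_k$ is coNP-complete. This remains true for upper triangular $SDD_1$ $M$-matrices of order $n$ with integer entries of modulus at most $2n$.

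*Proof.* A set $\alpha$ for which $A/\alpha$ is not $SDD_k$ can be verified in polynomial time by exact Gaussian elimination [5]. So the problem is in coNP.

For hardness we use the NP-complete vertex cover problem [7]: given a simple graph $(V,E)$ and an integer $c\ge0$, decide whether some set of at most $c$ vertices meets every edge. We may assume $c<|E|$, since otherwise the answer is yes.

Index the matrix by a new index $r$, the edges $f\in E$, the vertices $v\in V$ and a new index $t$, in this order. Its nonzero entries are
$$a_{rr}=|V|+2|E|-c,\qquad a_{rf}=-2,\qquad a_{rv}=-1,$$
$$a_{ff}=4,\qquad a_{fv}=-1\ \ (v\in f),\qquad a_{vv}=1,\qquad a_{vt}=-3,\qquad a_{tt}=1 .$$
Then $w_t=0$, $w_v=1$ and $w_f=1/2$. It follows that $P_t(A)=P_v(A)=0$, $P_f(A)=2$ and $P_r(A)=|V|+|E|<a_{rr}$. Thus $A$ is an $SDD_1$ matrix of the stated form.

Given $\alpha$, put $U=\alpha\cap V$, $F=\alpha\cap E$ and $d_f=|f\cap U|$. Let $\nu(U)$ be the number of edges with $d_f=0$. Eliminating the indices of $\alpha$ one at a time shows that the only surviving entries that can change are $a'_{rt}$ and
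$$a'_{rv}=-1-\tfrac12\,|\{f\in F:v\in f\}|,\qquad a'_{ft}=-3d_f .$$
If $t$ survives, its weight is $0$. Hence the surviving rows other than $r$ satisfy $P_t(A/\alpha)=P_v(A/\alpha)=0$ and $P_f(A/\alpha)\le2$. So only row $r$ can violate the $SDD_k$ condition, and we may assume $r\notin\alpha$.

If $t\in\alpha$, then $w'_v=0$ and $w'_f\le1/2$. In this case $P_r(A/\alpha)\le|E|<a_{rr}$, and $A/\alpha$ is $SDD_1$.

If $t\notin\alpha$, then $R_v(A/\alpha)=3$ and $R_f(A/\alpha)=2+2d_f$. Hence $w'^{(k)}_v=1$, while $w'^{(k)}_f$ equals $1/2$ if $d_f=0$ and $1$ otherwise. Therefore
$$\begin{aligned}P_r^{(k)}(A/\alpha)&=|V|-|U|+\sum_{f\in F}\frac{2-d_f}2+\sum_{f\in E\setminus F}\min\{2,1+d_f\}\\&\le|V|+2|E|-|U|-\nu(U),\end{aligned} \tag{16}$$
with equality when $F=\emptyset$.

If $A/\alpha$ is not $SDD_k$, then (16) gives $|U|+\nu(U)\le c$. Adding to $U$ one endpoint of each uncovered edge produces a vertex cover of size at most $c$. Conversely, let $U$ be such a cover. It is nonempty because $E\ne\emptyset$, and for $\alpha=U$ equality in (16) gives $P_r^{(k)}(A/\alpha)\ge a_{rr}$.

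So all Schur complements of $A$ are $SDD_k$ exactly when the graph has no vertex cover of size at most $c$. ∎
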